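# Shannon Sampling with Independent Bounded Noise: the Optimal Error in Every Norm

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

Smale and Zhou [20] extended the Shannon theorem to samples corrupted by independent, centered, bounded noise. Their main theorem bounds, with high probability, the error of least squares in the norm of the underlying Hilbert space. Here we determine the smallest error that any algorithm can guarantee under the same hypotheses. The answer holds up to a universal constant for every sampling set with rich data, every confidence of at least 7/8, and every continuous norm or seminorm.

There are two classical ways to treat bounded noise: take its worst case, or compare it with Gaussian noise. We show that it is optimal to cut the norm into two pieces and treat one piece in each way. The confidence then contributes a modulus of continuity. A linear program attains the resulting bound, while least squares can miss it by an arbitrarily large factor.

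Most of the work goes into the lower bound, which has to be realized by noise with independent entries. When the sample values satisfy no linear relation, this bound already gives the Bernoulli theorem of Bednorz and Latała [1]. Oversampling replaces the cube of that theorem by its section with an arbitrary subspace, and the bound must then hold against all nonlinear algorithms.

## §2. Motivating Examples

In both examples $f^*\in L^2(\mathbb R)$ has band $\pi$, and $\phi(x)=\sin(\pi x)/(\pi x)$. The noise satisfies $|\eta_x|\le M_x\le1$, where $(M_x)$ is square summable and $M_x=1$ for $|x|\le 2n$.

**Example 1** (Nyquist rate). *Sample on $\mathbb Z$ and measure the largest error at the points $k+\frac12$, $|k|\le n$. At such a point the Shannon series has error $\sum_x\phi(k+\frac12-x)\eta_x$. The worst case estimate is at least of order $\log n$, and the Gaussian estimate is of order $\sqrt{\log n}$. Now use the worst case for $|x-k|\le\log n$ and the Gaussian estimate for the other terms, whose variance is $O(1/\log n)$. This gives $O(\log\log n)$.*

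**Example 2** (oversampling). *Sample on $\frac12\mathbb Z$. The error of least squares at the origin is $\frac12\sum_x\phi(x)\eta_x$. For the noise $\pm M_x$ with random signs, it is at least $(\log n)/(2\pi)$ with probability at least $2^{-n-1}$. But any band-limited function that fits the data within the bounds $M_x$ has error at most $2$ at the origin. So no estimate for least squares can be optimal in general. This remains so for the Hilbert norm $(f(0)^2+\varepsilon\|f\|_{L^2}^2)^{1/2}$ with small $\varepsilon$.*

## §3. Sampling and the Optimal Error

Let $\mathcal H$ be a separable Hilbert space of real functions. Let $\bar x$ be a finite or countable family of points of their domain, with repetitions allowed, and put $Sf=(f(x))_{x\in\bar x}$. Euclidean and $\ell^2$ norms are written $|\cdot|$. The letters $c,C$ denote positive universal constants.

**Standing Hypothesis** (rich data). *The operator $S:\mathcal H\to\ell^2(\bar x)$ is bounded, and $|Sf|\ge\lambda\|f\|$ for some $\lambda>0$.*

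In [20] this holds with $\mathcal H=\mathcal H_{K,\bar t}$ and $\lambda=\lambda_{\bar x}/\|K_{\bar t,\bar t}\|^{1/2}$. The data are
$$y_x=f^*(x)+\eta_x,\qquad x\in\bar x,$$
with $f^*\in\mathcal H$ unknown. Fix numbers $0<\tau_x\le M_x$ with $\mathcal B^2:=\sum_xM_x^2<\infty$.

**Special Assumption.** *The $\eta_x$ are independent, $|\eta_x|\le M_x$, and $Ee^{s\eta_x}\le e^{s^2\tau_x^2/2}$ for all real $s$.*

For $\tau_x=M_x$, Hoeffding's lemma shows that the last condition just says $E\eta_x=0$. We then have exactly the assumption of [20]. Smaller $\tau_x$ record that the noise is usually far below its bound.

Let $N$ be any continuous seminorm on $\mathcal H$.

**Definition 1.** *The **optimal error** $R(\delta)$ is the infimum of those $r$ for which some Borel map $\hat f:\ell^2(\bar x)\to\mathcal H$ satisfies*
$$\operatorname{Prob}\{N(\hat f(y)-f^*)>r\}\le\delta$$
*for every $f^*\in\mathcal H$ and every noise obeying the special assumption.*

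The worst case is described by the set
$$\mathcal Q=\{f\in\mathcal H:\ |f(x)|\le M_x\text{ for all }x\in\bar x\}.$$
It is convex, and it is compact because $\mathcal B<\infty$ and the data are rich.

For the Gaussian case put $|f|_\tau^2=\sum_xf(x)^2/\tau_x^2$. The $f\in\mathcal H$ with $|f|_\tau<\infty$ form a Hilbert space $\mathcal H_\tau$. Take an orthonormal basis $(\varphi_k)$ of it and independent standard normal variables $g_k$, and set
$$F=\sum_kg_k\varphi_k .$$
The series converges in $\mathcal H$, since $\sum_k\|\varphi_k\|^2\le\lambda^{-2}\sum_x\tau_x^2$.

**Definition 2.** *The **split width** of $N$ is*
$$\beta=\inf\Big\{\sup_{f\in\mathcal Q}N_1(f)+EN_2(F)\Big\},\tag{3.1}$$
*the infimum being over continuous seminorms with $N\le N_1+N_2$. The **modulus** of $N$ is*
$$\omega(t)=\sup\{N(f):\ f\in\mathcal Q,\ |f|_\tau^2\le t\}.\tag{3.2}$$

We can now state the sampling theorem. The upper bound is proved in Section 6, and the proof of the lower bound is completed in Section 9.

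**Theorem 1.** *Assume the standing hypothesis. Let $0<\delta\le1/8$ and $t=\log(1/\delta)$. For every continuous seminorm $N$,*
$$c\,\big(\beta+\omega(t)\big)\le R(\delta)\le C\,\big(\beta+\omega(t)\big).\tag{3.3}$$
*Moreover, for each $\rho>\beta+\omega(t)$ there are $c_1,\dots,c_m\in\ell^2(\bar x)$ such that the solution of the linear program*
$$\hat f\in\arg\min\Big\{\max_j|\langle c_j,y-Sf\rangle|:\ f\in\mathcal H,\ |y_x-f(x)|\le M_x\text{ for all }x\Big\}\tag{3.4}$$
*satisfies $N(\hat f-f^*)\le C\rho$ with probability at least $1-\delta$ under the special assumption.*

To compare with [20], let the noise be independent, centered and bounded by $M_x$, with variances at most $\sigma_x^2\in(0,M_x^2]$. Put $\Gamma=\mathcal B^2/\lambda^2$ and
$$v=\frac{\|K_{\bar t,\bar t}\|}{\lambda_{\bar x}^4}\sum_{x\in\bar x}\sigma_x^2\sum_{s\in\bar t}K(s,x)^2.$$
Theorem 1 of [20] bounds the squared error by $v+\varepsilon$, where
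$$\varepsilon\log(1+\varepsilon/v)=2\Gamma\log(1/\delta).\tag{3.5}$$
Up to a universal constant our bound is never larger, however small the variances are.

**Corollary 1.** *In this situation the special assumption holds with*
$$\tau_x^2=M_x^2\min\{1,\ 4/\log(eM_x^2/\sigma_x^2)\}.$$
*For $N=\|\cdot\|$ and $\delta\le1/8$ one has $(\beta+\omega(t))^2\le20\,\varepsilon$.*

Resampling $k$ times leaves $\mathcal Q$ unchanged and multiplies $|f|_\tau^2$ by $k$. Hence its effect can be read off from (3.3).

**Corollary 2.** *If each point is sampled $k$ times, the optimal error is, up to universal constants,*
$$\inf_{N\le N_1+N_2}\Big\{\sup_{\mathcal Q}N_1+k^{-1/2}EN_2(F)\Big\}+\omega(t/k).$$

**Remark.** *Take $\mathcal H=\mathbb R^n$, $S=I$ and $\tau_x=M_x=1$. Let $\epsilon$ be a vector of random signs. By convexity and Markov's inequality, the algorithm $\hat f=y$ gives $R(1/8)\le8EN(\epsilon)$. So (3.3) yields $\beta\le CEN(\epsilon)$. In dual terms, the index set of a Bernoulli process splits into a part bounded in $\ell^1$ and a part of bounded Gaussian width. This is the theorem of [1], which we do not use.*

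**Remark.** *The upper bound needs only that $|\eta_x|\le M_x$ and that the vector $(\eta_x/\tau_x)$ is subgaussian. It therefore covers bounded martingale differences as well. The lower bound says that independence allows no further gain.*

**Remark.** *Optimality refers to the noise classes of the special assumption. For the narrower class with prescribed variances $\sigma_x^2\ll M_x^2$, we claim only the upper bound of Corollary 1. The number $m$ in (3.4) can be large, and we make no claim about running time.*

Sharper tail bounds for least squares in the Hilbert norm follow from [17, 10]; Example 2 shows their limits. The choice $N_2=0$ in (3.1) gives the radius of information of optimal recovery [16]. For a single linear functional, the role of a modulus such as (3.2) goes back to Donoho [7]; see [11, 8] for other noise models.

The closest work for general norms is that of Juditsky and Nemirovski [12], and (3.4) is a polyhedral estimate in their sense. They also allow convex prior constraints, which we do not treat. They prove optimality up to logarithmic factors, against Gaussian noise, for special families of norms. We know of no earlier characterization for independent bounded noise that covers all designs and all norms.

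Our lower bound rests on Talagrand's comparison theorem [21]. Coupling a random index with a Gaussian vector is an idea of Fernique, explained in [9]. Liu and Zadik [15] used Bayesian estimation and posterior replicas to reprove the Bernoulli theorem, by way of a Cauchy channel. A short proof is given in [2], and [15] reports a further one, which we have not seen. What we claim as new is the estimation bound for an arbitrary subspace, Theorem 2 below, and its consequence (3.3).

## §4. The Algorithm

We construct the vectors $c_j$. Functionals on $\mathcal H$ are identified with vectors, and $h_{\mathcal C}(a)=\sup_{f\in\mathcal C}\langle a,f\rangle$. By the standing hypothesis, $S\mathcal H$ is closed and $S^*$ is onto. For a finite symmetric set $A=\{a_1,\dots,a_m\}$ write $N_A(f)=\max_j\langle a_j,f\rangle$.

**Lemma 1.** *For each $\varepsilon>0$ there are a finite symmetric $A$ and a continuous seminorm $N_0$ with $N_A\le N\le N_A+N_0$ and $\sup_{\mathcal Q}N_0\le\varepsilon$.*

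**Proof.** Let $N\le C_N\|\cdot\|$, and let $\mathcal A$ be the set of functionals dominated by $N$. Choose a finite rank orthogonal projection $P$ with $\|f-Pf\|\le\varepsilon'$ on $\mathcal Q$. Then choose a finite symmetric $A\subset\mathcal A$ such that $PA$ is $\varepsilon'$-dense in $P\mathcal A$. For small $\varepsilon'$, the seminorm $N_0(f)=\varepsilon'\|f\|+2C_N\|f-Pf\|$ has the required properties. □

**Lemma 2.** *(a) If $\mathcal C_1,\mathcal C_2$ are weakly compact convex sets containing $0$ in a Hilbert space, then*
$$\inf_b\{h_{\mathcal C_1}(a-b)+h_{\mathcal C_2}(b)\}=h_{\mathcal C_1\cap\mathcal C_2}(a).$$
*(b) For $a\in\mathcal H$, $\inf\{\sum_xM_x|c_x|:S^*c=a\}=h_{\mathcal Q}(a)$.*

**Proof.** Both follow from the minimax theorem [19]. For (a), apply it to $\langle a,f_1\rangle+\langle b,f_2-f_1\rangle$ with $f_i\in\mathcal C_i$. For (b), fix $c^0$ with $S^*c^0=a$. Apply it to $\langle c^0+c,u\rangle$ with $c\in\ker S^*$ and $|u_x|\le M_x$, and use $(\ker S^*)^\perp=S\mathcal H$. □

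Let $D_\tau$ be multiplication by $(\tau_x)$ on $\ell^2(\bar x)$, and let $g=(g_x)$ be a standard Gaussian sequence.

**Proposition 1.** *Let $\rho>\beta+\omega(t)$ and $N_A\le N$. There are $c_j=c_j'+c_j''\in\ell^2(\bar x)$ with $S^*c_j=a_j$ and*
$$\sum_xM_x|c'_{j,x}|\le2\rho,\qquad |D_\tau c_j''|\le\frac{2\rho}{\sqrt t},\qquad E\max_j\langle D_\tau c_j'',g\rangle\le2\rho.\tag{4.1}$$

**Proof.** Choose $N_1,N_2$ in (3.1) with $\sup_{\mathcal Q}N_1+EN_2(F)+\omega(t)<\rho$. By Hahn–Banach, $a_j=e_j+b_j$ with $e_j$ dominated by $N_1$ and $b_j$ by $N_2$.

The set $\mathcal E_t=\{f:|f|_\tau^2\le t\}$ is compact in $\mathcal H$, and
$$h_{\mathcal Q\cap\mathcal E_t}(b_j)\le\omega(t)+\sup_{\mathcal Q}N_1<\rho.$$
So Lemma 2(a) gives $d_j$ with
$$h_{\mathcal Q}(d_j)+\sqrt t\,h_{\mathcal E_1}(b_j-d_j)<\rho.\tag{4.2}$$

The map $f\mapsto(f(x)/\tau_x)$ takes $\mathcal H_\tau$ isometrically onto $V=(D_\tau\ker S^*)^\perp$. If $\Pi$ is the orthogonal projection onto $V$, then for $c\in\ell^2(\bar x)$
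$$|\Pi D_\tau c|=h_{\mathcal E_1}(S^*c)=\big(E\langle S^*c,F\rangle^2\big)^{1/2}.\tag{4.3}$$
Let $\mathcal D$ be the closure of $\{D_\tau c:h_{\mathcal Q}(S^*c)\le\rho\}$. It is convex and invariant under translation by $V^\perp$. With $P_{\mathcal D}$ the nearest point map, $\Theta(u)=u-P_{\mathcal D}u$ is therefore 1-Lipschitz and satisfies $\Theta=\Theta\circ\Pi$.

Pick $\tilde c_j$ with $S^*\tilde c_j=b_j$, and put $z_j=\Theta(D_\tau\tilde c_j)$. By (4.2) and (4.3),
$$|z_j|\le\rho/\sqrt t,\qquad |z_i-z_j|^2\le E\langle b_i-b_j,F\rangle^2 .$$
The Sudakov–Fernique inequality [22] gives $E\max_j\langle z_j,g\rangle\le EN_2(F)<\rho$.

Now take $\hat c_j$ with $h_{\mathcal Q}(S^*\hat c_j)\le\rho$ and with $D_\tau\hat c_j$ close enough to $P_{\mathcal D}D_\tau\tilde c_j$. Then $c_j''=\tilde c_j-\hat c_j$ satisfies the last two bounds in (4.1). The remainder $a_j-S^*c_j''=e_j+S^*\hat c_j$ has $h_{\mathcal Q}<2\rho$, and Lemma 2(b) provides $c_j'$. □

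## §5. Probability Inequalities

We collect the known inequalities that will be used. All spaces in this section are finite dimensional.

Talagrand's comparison theorem [21] (see also [9]) states the following. If $Ee^{\langle b,W\rangle}\le e^{|b|^2/2}$ for all $b$, and $G$ is standard Gaussian, then
$$E\max_j\langle b_j,W\rangle\le C_0\,E\max_j\langle b_j,G\rangle\tag{5.1}$$
for every finite family $(b_j)$, with a universal $C_0\ge1$. Its tail form [6, 22] says that for $t\ge1$, with probability at least $1-e^{-t}$,
$$\max_j|\langle b_j,W\rangle|\le C\Big(E\max_j\langle b_j,G\rangle+\sqrt t\,\max_j|b_j|\Big).\tag{5.2}$$

Call a probability measure $\nu$ *$\alpha$-log-concave* if its density is $e^{-\alpha|u|^2/2}$ times a log-concave function. If $\psi$ is $D$-Lipschitz on the support of such a measure, then
$$\operatorname{Var}\psi\le\frac{D^2}{\alpha},\qquad Ee^{\psi-E\psi}\le e^{D^2/(2\alpha)},\qquad Ee^{s(\psi-E\psi)^2}\le\Big(1-\frac{2sD^2}{\alpha}\Big)^{-1/2},\tag{5.3}$$
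the last for $0\le s<\alpha/(2D^2)$. Also, any probability measure $\nu'$ has a coupling $(\chi',\chi)$ with $\nu$ such that
$$E|\chi'-\chi|^2\le(2/\alpha)\,\mathrm{KL}(\nu'\|\nu),\tag{5.4}$$
where KL is relative entropy. For (5.3) and (5.4) see [4, 14].

Marginals of log-concave functions are log-concave [18]. Finally, Borell's lemma [5] gives, for a log-concave probability measure $\nu$ and a seminorm $N$,
$$\nu\{N\le r\}\ge2/3\quad\Longrightarrow\quad\int N^2d\nu\le Cr^2.\tag{5.5}$$

Fix from now on
$$\theta=\tfrac1{20},\qquad\Lambda=100\sqrt{C_0},\qquad w(s)=(1-s^2/\Lambda^2)^{-1}\quad(|s|<\Lambda).$$
The next lemma says that a variable centered near the origin hardly feels the walls at $\pm\Lambda$.

**Lemma 3.** *Let $\chi$ have density $w^{-8}q$ on $(-\Lambda,\Lambda)$ with $q$ log-concave. If $|E\chi|\le2$ and $\operatorname{Var}\chi\le1$, then $Ew(\chi)^8\le11$.*

**Proof.** We must bound $\int q$. On $[-\Lambda/2,\Lambda/2]$ we have $w^8<10$, so this interval contributes at most $10$.

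By Chebyshev's inequality, $\operatorname{Prob}\{|\chi|>\Lambda/4\}<0.01$. Hence $q>1/\Lambda$ somewhere in $[-\Lambda/4,\Lambda/4]$. Also $\int_{\Lambda/4}^{\Lambda/2}q\le0.1$, so $q<1/\Lambda$ somewhere in $(\Lambda/4,\Lambda/2)$. As $q$ is unimodal, $q\le1/\Lambda$ on $[\Lambda/2,\Lambda)$. The same holds on the left, and the two outer intervals contribute at most $1$. □

## §6. Sample Error

**Proof of the upper bound in Theorem 1.** Take $A$ and $N_0$ from Lemma 1 with $\varepsilon=\rho$, and take $c_j$ from Proposition 1. The feasible set in (3.4) is compact and contains $f^*$. Let $\hat f$ be a Borel selection of a minimizer, set to $0$ for infeasible data.

Then $\hat f-f^*\in2\mathcal Q$. Since $S^*c_j=a_j$ and $\hat f$ is a minimizer,
$$N(\hat f-f^*)\le\max_j\langle c_j,S\hat f-Sf^*\rangle+2\rho\le2\max_j|\langle c_j,\eta\rangle|+2\rho .$$
By (4.1), $|\langle c_j',\eta\rangle|\le2\rho$. The vector $(\eta_x/\tau_x)$, projected onto the span of the $D_\tau c_j''$, satisfies the hypothesis of (5.2). Hence $\max_j|\langle c_j'',\eta\rangle|\le C\rho$ with probability at least $1-\delta$. □

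**Proof of Corollary 1.** The first statement is a standard estimate of Kearns–Saul type [13]. Put $l=\log(eM_x^2/\sigma_x^2)$ and $z=|s|M_x$. Boundedness and the Taylor series give
$$\log Ee^{s\eta_x}\le\min\{z,\ \tfrac12z^2e^{1-l+z}\}\le2z^2/l.$$
Here the first bound is used for $z\ge l/2$ and the second for $z<l/2$. Together with Hoeffding's lemma this gives the stated $\tau_x$.

Let $L:\ell^2(\bar x)\to\mathcal H$ be the least squares operator, and let $\mathbf 1_x$ be the unit vectors. Then $\|L\mathbf 1_x\|\le1/\lambda$. The formula for $L$ in [20, Theorem 1] gives $\sum_x\sigma_x^2\|L\mathbf 1_x\|^2\le v$.

For any $u>0$ we have $\tau_x^2\le u\sigma_x^2+4M_x^2/\log(1+u)$, as one sees by comparing $M_x^2/\sigma_x^2$ with $u$. Therefore
$$E\|F\|^2\le\sum_x\tau_x^2\|L\mathbf 1_x\|^2\le uv+\frac{4\Gamma}{\log(1+u)} .$$
Each of $\beta^2$ and $\omega(t)^2$ is at most $\min\{\Gamma,\ tE\|F\|^2\}$. This settles the case $\varepsilon\ge\Gamma$.

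If $\varepsilon<\Gamma$, then $\log(1+\varepsilon/v)>2t$ by (3.5). With $u=\varepsilon/(tv)$ we get
$$\log(1+u)\ge\log(1+\varepsilon/v)-\log t\ge\tfrac12\log(1+\varepsilon/v).$$
So $tE\|F\|^2\le5\varepsilon$. □

## §7. A Prior on a Section of the Cube

We turn to the lower bound, first in finite dimensions. Let $\varrho$ be the probability density proportional to $e^{-y^2/2}$ on $[-1,1]$. For $u\in[-1,1]^n$, let $P_u$ be the law on $[-1,1]^n$ with density
$$\prod_{i=1}^n\varrho(y_i)(1+u_iy_i).\tag{7.1}$$
Its coordinates are independent and have means $\gamma u_i$, where $\gamma=\int y^2\varrho(y)\,dy$.

Let $V$ be any subspace of $\mathbb R^n$, with orthogonal projection $\Pi$ and standard Gaussian vector $G$. Put $Q=V\cap[-1,1]^n$.

**Theorem 2.** *Let $A=\{a_1,\dots,a_m\}\subset V$ be symmetric and let $r>0$. Suppose that a possibly randomized estimator $\hat u:[-1,1]^n\to V$ satisfies*
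$$P_u\{N_A(\hat u-u)>r\}\le1/6\qquad\text{for all }u\in Q.$$
*Then there are $b_1,\dots,b_m\in V$ with*
$$\max_jh_Q(a_j-b_j)+E\max_j\langle b_j,G\rangle\le Cr.$$

The proof occupies this section and the next. Put $U=8\log w$ and $l(s,y)=\log(1+sy/\Lambda^2)$. For $|s|<\Lambda$ and $|y|\le1$,
$$0\le U''\le32\Lambda^{-2}w^2,\qquad l_{ss},\,l_{yy}\le0,\qquad|l_{ss}|,\,|l_{sy}|\le2\Lambda^{-2}.\tag{7.2}$$

We use the following random variables.

- The vector $\xi\in V\cap(-\Lambda,\Lambda)^n$ has density proportional to $\exp\{-|u|^2/2-\sum_iU(u_i)\}$. It is symmetric, and $\xi/\Lambda^2\in Q$.
- Given $\xi$, the vector $Y$ has law $P_{\xi/\Lambda^2}$.
- With $G$ independent of $(\xi,Y)$, put $Z=\theta\xi+G$ and $\zeta=(Y,Z)$.
- Given all of these, $\xi'$ is drawn from the conditional law $\mu_\zeta$ of $\xi$ given $\zeta$.

For $\zeta=(y,z)$, the density of $\mu_\zeta$ is proportional to
$$\exp\Big\{-\tfrac{1+\theta^2}2|u|^2-\sum_iU(u_i)+\sum_il(u_i,y_i)+\theta\langle z,u\rangle\Big\}.\tag{7.3}$$
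By (7.2), each $\mu_\zeta$ is 1-log-concave, and the law $\nu$ of $(\xi,Y)$ is $\frac12$-log-concave. The pair $(\xi',Y)$ also has law $\nu$.

**Lemma 4.** *Each coordinate of the mean of $\mu_\zeta$ is a $2\theta$-Lipschitz function of $\zeta$. For all $\zeta,\zeta'$ and $\psi\ge0$,*
$$\int\psi\,d\mu_\zeta\le e^{4\theta^2|\zeta-\zeta'|^2}\Big(\int\psi^2d\mu_{\zeta'}\Big)^{1/2}.\tag{7.4}$$

**Proof.** By (7.2) and (7.3), $d\mu_\zeta/d\mu_{\zeta'}$ is proportional to $e^\Psi$, where $\Psi$ is $D$-Lipschitz with $D=2\theta|\zeta-\zeta'|$. By Jensen's inequality and (5.3), the square of this density has $\mu_{\zeta'}$-integral at most $e^{2D^2}$. Now (7.4) follows from Cauchy–Schwarz.

The probability measures proportional to $e^{s\Psi}\mu_{\zeta'}$, $0\le s\le1$, are 1-log-concave. The derivative in $s$ of the mean of $u_i$ is $\operatorname{Cov}(u_i,\Psi)$. By (5.3) it is at most $D$ in absolute value. □

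**Lemma 5.** *Reweight the joint law by a density $p(G)$, where $p$ is positive and log-concave. Under the new law, every 1-Lipschitz function of $\zeta$ has variance at most $4$. If $\operatorname{Prob}\{\zeta\in\mathcal A\}\ge1/2$ under this law, then*
$$E\exp\{4\theta^2\operatorname{dist}(\zeta,\mathcal A)^2\}\le2.\tag{7.5}$$

**Proof.** The new law of $(\xi,Y,G)$ is $\frac12$-log-concave, and $\zeta$ is a $\sqrt2$-Lipschitz function of this vector. So (5.3) gives the variance bound.

Let $d=\operatorname{dist}(\zeta,\mathcal A)$. Since $d=0$ with probability at least $1/2$, we have $(Ed)^2\le\frac12Ed^2$. Hence $(Ed)^2\le\operatorname{Var}d\le4$, and $d^2\le8+2(d-Ed)^2$. By (5.3), the left side of (7.5) is at most $e^{32\theta^2}(1-64\theta^2)^{-1/2}<2$. □

The estimator enters only through the next lemma.

**Lemma 6.** *Under the hypothesis of Theorem 2, $EN_A(\xi'-\xi)\le Cr$.*

**Proof.** Average the hypothesis over $u=\xi/\Lambda^2$. We may fix the randomization so that
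$$\operatorname{Prob}\{N_A(\xi-\Lambda^2\hat u(Y))>\Lambda^2r\}\le1/6.$$
Let $\mathcal A$ be the set of $\zeta$ at which the conditional probability of this event is at most $1/3$. By Markov's inequality, $\operatorname{Prob}\{\zeta\in\mathcal A\}\ge1/2$.

For $\zeta'=(y',z')\in\mathcal A$, put $\psi(u)=N_A(u-\Lambda^2\hat u(y'))$. By (5.5), $\int\psi^2d\mu_{\zeta'}\le Cr^2$, since $\Lambda$ is universal. So for every $\zeta$, (7.4) gives
$$E[N_A(\xi'-\xi)\mid\zeta]\le2\int\psi\,d\mu_\zeta\le Cr\,e^{4\theta^2|\zeta-\zeta'|^2}.$$
Take the infimum over $\zeta'\in\mathcal A$ and apply (7.5) with $p=1$. □

Now let $p_1,\dots,p_m$ be positive log-concave functions on $V$ with sum $1$. Given all the variables above, draw an index $J$ with probabilities $p_j(G)$. Then $J$ is independent of $(\xi,Y)$. Write
$$\pi_j=\operatorname{Prob}\{J=j\},\qquad\bar\xi_j=E[\xi'\mid J=j],\qquad d_j=\theta E[G\mid J=j]-(1+\theta^2)\bar\xi_j.\tag{7.6}$$

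Without the walls and the observation $Y$, every $d_j$ would vanish. The following estimate is the key step. It shows that the $d_j$ remain small as long as the means $\bar\xi_j$ stay far from the walls.

**Proposition 2.** *If $\bar\xi_j\in Q$ for all $j$, then with $\varepsilon_0=250/\Lambda^2$,*
$$Ee^{\langle b,d_J\rangle}\le e^{\varepsilon_0^2|b|^2/2}\qquad\text{for all }b\in V.$$

**Proof.** Let $\nu_j$ be the law of $(\xi',Y)$ given $J=j$, so that $\sum_j\pi_j\nu_j=\nu$. We first show that
$$\int w(u_i)^4\,d\nu_j\le7\qquad\text{for all }i,j.\tag{7.7}$$
This is trivial if the coordinate $u_i$ vanishes on $V$, so assume that it does not.

Conditioning on $J=j$ is a reweighting as in Lemma 5. It leaves the law of $\xi'$ given $\zeta$ equal to $\mu_\zeta$. After conditioning, the function $\zeta\mapsto\int u_i\,d\mu_\zeta$ has mean $(\bar\xi_j)_i\in[-1,1]$. Its variance is at most $16\theta^2$, by Lemmas 4 and 5. Hence the set $\mathcal A$ where its absolute value is at most $2$ has conditional probability at least $1/2$.

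For $\zeta'\in\mathcal A$, the law of $u_i$ under $\mu_{\zeta'}$ satisfies the hypotheses of Lemma 3, by [18] and (5.3). Thus $\int w(u_i)^8d\mu_{\zeta'}\le11$. Now (7.4) and (7.5) bound the left side of (7.7) by $2\sqrt{11}<7$.

Next define $H(u,y)\in\mathbb R^n$ by $H_i=U'(u_i)-l_s(u_i,y_i)$. The density (7.3), extended by zero, is $C^1$ with compact support in $V$. Its gradient therefore has integral zero, that is,
$$\theta z=(1+\theta^2)\int u\,d\mu_\zeta+\Pi\int H(u,y)\,d\mu_\zeta .$$
Average this given $J=j$. Since $E[Z\mid J]=E[G\mid J]$, we obtain
$$d_j=\Pi\int H\,d\nu_j,\qquad\Pi\int H\,d\nu=\sum_j\pi_jd_j=0.\tag{7.8}$$

Let $q$ be any probability vector and put $\nu_q=\sum_jq_j\nu_j$. Then $\mathrm{KL}(\nu_q\|\nu)\le\mathrm{KL}(q\|\pi)$. By (5.4), we can couple $(u,y)\sim\nu_q$ with $(\tilde u,\tilde y)\sim\nu$ so that
$$E\sum_i\Delta_i^2\le4\,\mathrm{KL}(q\|\pi),\qquad\Delta_i=|(u_i,y_i)-(\tilde u_i,\tilde y_i)|.$$
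Since $w$ increases with $|s|$, (7.2) gives
$$|H_i(u,y)-H_i(\tilde u,\tilde y)|\le\Lambda^{-2}\big(32w(u_i)^2+32w(\tilde u_i)^2+4\big)\Delta_i .$$
Both $\nu_q$ and $\nu$ are mixtures of the $\nu_j$. By (7.7), the bracket has $L^2$ norm at most $64\sqrt7+4<175$. So for $b\in V$, (7.8) and Cauchy–Schwarz yield
$$\Big\langle b,\sum_jq_jd_j\Big\rangle\le350\,\Lambda^{-2}|b|\sqrt{\mathrm{KL}(q\|\pi)} .$$

We conclude with the Gibbs variational formula, as in Bobkov and Götze [3]:
$$\log Ee^{\langle b,d_J\rangle}=\max_q\Big\{\Big\langle b,\sum_jq_jd_j\Big\rangle-\mathrm{KL}(q\|\pi)\Big\}\le\big(175\Lambda^{-2}|b|\big)^2\le\frac{\varepsilon_0^2|b|^2}2.\qquad\square$$

## §8. Splitting the Norm

A fixed point argument now produces the splitting, together with functions $p_j$ that satisfy the hypothesis of Proposition 2.

**Proof of Theorem 2.** For $\mathbf v=(v_1,\dots,v_m)\in V^m$, let $k_j$ be the point of $Q$ nearest to $v_j$. Put
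$$e_j=v_j-k_j,\qquad b_j=a_j-e_j .$$
As $e_j$ is normal to $Q$ at $k_j$, we have $h_Q(e_j)=\langle e_j,k_j\rangle$. As $Q$ contains the unit ball of $V$, we have $h_Q(e_j)\ge|e_j|$.

With $T=r/\log(2m)$, define on $V$
$$s_j(g)=\theta\langle b_j,g\rangle+(1+\theta^2)h_Q(e_j),\qquad\varphi=T\log\sum_je^{s_j/T},\qquad p_j=e^{(s_j-\varphi)/T}.$$
The function $\varphi$ is convex, so the $p_j$ are positive and log-concave, with sum $1$. Define $J,\pi_j,\bar\xi_j,d_j$ by (7.6).

Put $\Phi=E\max_js_j(G)$. Since $\max_js_j\le\varphi\le\sum_jp_js_j+T\log m$,
$$\max\Big\{\max_jh_Q(e_j),\ \theta E\max_j\langle b_j,G\rangle\Big\}\le\Phi\le Es_J(G)+r.\tag{8.1}$$

We claim that $\mathbf v$ can be chosen so that $\bar\xi_j=k_j$ for all $j$. Consider the continuous vector field on $V^m$ with components
$$\Xi_j(\mathbf v)=\pi_j(k_j-\bar\xi_j)=E[p_j(G)(k_j-\xi')].$$
The vectors $k_j$, $\bar\xi_j$, $a_j$ are bounded uniformly in $\mathbf v$. Therefore
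$$\langle\Xi(\mathbf v),\mathbf v\rangle=Eh_Q(e_J)+E\langle b_J,\xi'\rangle+O(1).\tag{8.2}$$

The second term is nonnegative. To see this, put $G'=Z-\theta\xi'$. The pair $(G,G')$ is exchangeable, and $\theta(\xi'-\xi)=G-G'$. Also $\nabla\varphi=\theta\sum_jp_jb_j$, and $\xi$ is centered and independent of $G$. By convexity of $\varphi$,
$$\theta^2E\langle b_J,\xi'\rangle=E\langle\nabla\varphi(G),G-G'\rangle=\tfrac12E\langle\nabla\varphi(G)-\nabla\varphi(G'),G-G'\rangle\ge0.$$

For the first term, write $\bar h=Eh_Q(e_J)$ and $h^*=\max_jh_Q(e_j)$. Then $E|e_J|^2\le h^*\bar h$, and (8.1) gives
$$h^*\le O(1)+\sqrt{n\,h^*\bar h}+2\bar h .$$
As $|\mathbf v|\to\infty$ we have $h^*\to\infty$, and hence $\bar h\to\infty$. So (8.2) is positive on a large sphere. By Brouwer's theorem, $\Xi$ has a zero inside it. All $\pi_j$ are positive, and the claim follows.

Fix such a $\mathbf v$. Then $\bar\xi_j\in Q$ and $h_Q(e_j)=\langle e_j,\bar\xi_j\rangle$. By (7.6) and $a_j=b_j+e_j$,
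$$Es_J(G)=(1+\theta^2)E\langle a_J,\bar\xi_J\rangle+E\langle b_J,d_J\rangle.\tag{8.3}$$
Since $\xi$ is centered and independent of $J$, Lemma 6 gives
$$E\langle a_J,\bar\xi_J\rangle=E\langle a_J,\xi'-\xi\rangle\le EN_A(\xi'-\xi)\le Cr .$$
By Proposition 2, (5.1) and (8.1),
$$E\langle b_J,d_J\rangle\le E\max_j\langle b_j,d_J\rangle\le C_0\varepsilon_0E\max_j\langle b_j,G\rangle\le\frac{C_0\varepsilon_0}{\theta}\,\Phi=\frac\Phi2 .$$
Inserting these bounds in (8.3) and (8.1), we find $\Phi\le Cr+\Phi/2$. The first inequality in (8.1) now proves the theorem. □

## §9. The Lower Bound for General Sampling Sets

We first realize (7.1) as a sampling problem. Let $n_x=\lceil M_x^2/\tau_x^2\rceil$ and $I=\{(x,k):x\in\bar x,\ 1\le k\le n_x\}$. For $f\in\mathcal H_\tau$ put $u(f)_{(x,k)}=f(x)/M_x$. Then
$$|u(f)|^2\le2|f|_\tau^2,\qquad f\in\mathcal Q\iff\|u(f)\|_\infty\le1.\tag{9.1}$$
For $f\in\mathcal Q\cap\mathcal H_\tau$, draw $Y$ from the product law $P_{u(f)}$ on $[-1,1]^I$, and set
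$$y_x=\frac{M_x}{2n_x}\sum_{k=1}^{n_x}Y_{(x,k)}.\tag{9.2}$$
The $y_x$ are independent, with means $\gamma f(x)/2$, and $|y_x-Ey_x|\le M_x$. By Hoeffding's lemma, $y_x-Ey_x$ is subgaussian with parameter $M_x/(2\sqrt{n_x})\le\tau_x$. Thus (9.2) is a sample of $f^*=\gamma f/2$ obeying the special assumption.

**Proposition 3.** *For $\delta\le1/8$ and $t=\log(1/\delta)$, one has $R(\delta)\ge\gamma\,\omega(t)/8$.*

**Proof.** This is Le Cam's two point argument. Let $f\in\mathcal Q$ with $|f|_\tau^2\le t$, and put $u=u(f)/4$. The Hellinger affinity of $P_u$ and $P_{-u}$ is at least
$$\prod_i(1-u_i^2)^{1/2}\ge e^{-|u|^2}\ge e^{-t/8}.$$
So the two error probabilities of any test between them have sum at least $\frac12e^{-t/4}>2\delta$. Through (9.2), these laws give samples of $\pm\gamma f/8$. An algorithm with error below $\gamma N(f)/8$ at confidence $1-\delta$ would give a test with sum at most $2\delta$. □

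**Proposition 4.** $\beta\le C\,R(1/8)$.

**Proof.** Let $r>R(1/8)$, and let $\hat f$ achieve error $r$ with confidence $7/8$. Take $A$ from Lemma 1 for an arbitrary $\varepsilon>0$. Put
$$\beta_A=\inf_{b_1,\dots,b_m\in\mathcal H}\Big\{\max_jh_{\mathcal Q}(a_j-b_j)+E\max_j\langle b_j,F\rangle\Big\}.$$
If $a_{j'}=-a_j$, replacing each $b_j$ by $(b_j-b_{j'})/2$ increases neither term. The two families are then symmetric and define seminorms. Adding $N_0$ to the first one shows that $\beta\le\beta_A+\varepsilon$. It remains to prove $\beta_A\le Cr$.

We begin by passing to a finite dimensional space of functions. The two terms in $\beta_A$ are the support functions of the following subsets of $\mathcal H^m$:
$$\mathcal C_1=\Big\{(\pi_jq_j)_j:\ q_j\in\mathcal Q,\ \pi_j\ge0,\ \sum_j\pi_j=1\Big\},\qquad
\mathcal C_2=\Big\{(E[p_jF])_j:\ p_j\ge0,\ \sum_jp_j=1\Big\}.$$
Here the $\pi_j$ are numbers and the $p_j$ are random variables. Both sets are convex and weakly compact, and both contain $0$. By Lemma 2(a),
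$$\beta_A=\sum_j\langle a_j,f_j\rangle\qquad\text{for some }(f_j)\in\mathcal C_1\cap\mathcal C_2 .$$

By Bessel's inequality, $f_j=\sum_kE[p_jg_k]\varphi_k$ belongs to $\mathcal H_\tau$. Let $\mathcal F$ be the span of the $f_j$, which we may assume nonzero. Let $P$ be the orthogonal projection of $\mathcal H_\tau$ onto $\mathcal F$. Then $F_0=\sum_kg_kP\varphi_k$ is standard Gaussian in $(\mathcal F,|\cdot|_\tau)$, and $f_j=E[p_jF_0]$. Consequently, for all linear functionals $b_j$ on $\mathcal F$,
$$\beta_A\le\max_j\sup_{f\in\mathcal Q\cap\mathcal F}\big(\langle a_j,f\rangle-b_j(f)\big)+E\max_jb_j(F_0).\tag{9.3}$$

Next we pass to finitely many samples. Since $\mathcal F$ is finite dimensional, there is a finite $I_0\subset I$ such that
$$\sum_{i\notin I_0}u(f)_i^2\le10^{-4}\max_{i\in I_0}u(f)_i^2\qquad\text{for all }f\in\mathcal F.\tag{9.4}$$
The map $f\mapsto u(f)|_{I_0}$ identifies $\mathcal F$ with a subspace $V$ of $\mathbb R^{I_0}$. It identifies $\mathcal Q\cap\mathcal F$ with $Q=V\cap[-1,1]^{I_0}$.

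Suppose we observe the coordinates in $I_0$ of $Y\sim P_{u(f)}$, where $f\in\mathcal Q\cap\mathcal F$. Fill in the other coordinates by independent draws from $\varrho$. By (9.4), the $\chi^2$ divergence of their true law from this substitute is at most $e^{10^{-4}}-1$. So the total variation distance is below $1/24$.

Form (9.2) and compute $(2/\gamma)\hat f(y)$. With probability at least $7/8-1/24=5/6$, it lies within $N$-distance $2r/\gamma$ of $f$. Replace it by the first member of a fixed dense sequence of $\mathcal F$ that lies within $N$-distance $3r/\gamma$ of it, or by $0$ if there is none. This estimator satisfies the hypothesis of Theorem 2 with $5r/\gamma$ in place of $r$, for the functionals $a_j$ restricted to $\mathcal F$.

Insert in (9.3) the functionals $b_j$ given by Theorem 2. By (9.1) and the Sudakov–Fernique inequality,
$$E\max_jb_j(F_0)\le\sqrt2\,E\max_jb_j(G).$$
Hence $\beta_A\le Cr$. □

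Since $R(\delta)\ge R(1/8)$ for $\delta\le1/8$, Propositions 3 and 4 give the lower bound in (3.3). This completes the proof of Theorem 1. □
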